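# Minimax exact constants in sup-norm for regression with a ranked and rounded random design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Gaussian regression on $[0,1]$ with a $\beta$-Hölder regression function, $0<\beta\le1$, and a random design whose density is known, positive and Hölder continuous. The design points are not observed. One only knows their order and which of $m\le n/\log^2n$ equal cells contains each of them. We prove that Bertin's exact sup-norm constant for an observed design remains attainable if and only if $\beta\ge1/2$ or $m\gg(n/\log n)^{(1-2\beta)/(2\beta+1)}$. We also find the exact asymptotics of the minimax risk below this threshold. It is given by an optimal recovery problem with two cusps when $m\to\infty$, and by a variational problem for Brownian bridges when $m$ is fixed.

**Key Words:** random design, ranks, concomitants, minimax exact constant, uniform norm.

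**AMS subject classification:** 62G08, 62G20, 62G30

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, follow the model
$$Y_i=f(X_i)+\xi_i. \tag{1}$$
The $X_i$ are i.i.d. on $[0,1]$, with distribution function $F$ and a Hölder continuous density $\mu$ such that $\mu_0=\min\mu>0$. The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the design, and $\sigma>0$ is known. For $0<\beta\le1$, let $\Sigma(\beta,L)$ be the set of functions with $|f(x)-f(x')|\le L|x-x'|^\beta$. The function $f$ lies in $\Sigma_Q(\beta,L)=\Sigma(\beta,L)\cap\{\|f\|_\infty\le Q\}$.

By a loss we mean a continuous non-decreasing function $w$ on $[0,\infty)$, of at most polynomial growth, with $w(0)=0$. The minimax risk with normalization $r$ is
$$\mathcal R_n(w,r)=\inf_{\theta}\sup_{f\in\Sigma_Q(\beta,L)}\mathbb E_f\,w\big(\|\theta-f\|_\infty/r\big).$$
When the pairs $(X_i,Y_i)$ are observed, Bertin (2004) proved that, with $\psi_n=(\log n/n)^{\beta/(2\beta+1)}$,
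$$\lim_{n\to\infty}\mathcal R_n(w,\psi_n)=w(C_0'),\qquad C_0'=\left(\sigma^{2\beta}L\Big(\frac{\beta+1}{2\beta^2\mu_0}\Big)^{\beta}\right)^{\frac1{2\beta+1}}. \tag{2}$$
For $\mu\equiv1$ this is the constant found by Korostelev (1993) for the equidistant design. Donoho (1994) related such constants to optimal recovery, and Gaïffas (2007) refined (2) with a normalization that depends on the point.

The random fluctuations of the design leave no trace in (2). We ask how much of the design one has to see for (2) to remain true. Cut $[0,1]$ into $m=m_n$ cells $I_1,\dots,I_m$ of length $1/m$, where $1\le m\le n/\log^2n$. Let $N_j$ be the number of design points in $I_j$. Let $X_{(1)}<\dots<X_{(n)}$ be the ordered design and $Y_{[i]}$ the response attached to $X_{(i)}$. From now on $\mu$ is known, and the estimators in $\mathcal R_n$ may only use
$$N_1,\dots,N_m\quad\text{and}\quad Y_{[1]},\dots,Y_{[n]}. \tag{3}$$
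For $m=1$, only the ranks of the design points are available.

Smoothing the ordered responses goes back to Yang (1981) and Stute (1984). The closest result we know is that of Cai and Brown (1999). For a uniform design and smoothness at least $1/2$, they show that a wavelet estimator which treats the ordered sample as equidistant has the optimal $L_2$ rate up to a logarithm. Kumar (2015) recovers band-limited signals from ordered samples at unknown random locations. The exponent $1/2$ also governs the asymptotic equivalence of (1) with white noise (Brown, Cai, Low and Zhang, 2002). We know of no minimax lower bound specific to the observations (3), and of no exact constant for them.

We show that (2) holds with the observations (3), for every loss, if and only if $\beta\ge1/2$ or $m/m_n^*\to\infty$, where
$$m_n^*=(n/\log n)^{\frac{1-2\beta}{2\beta+1}}.$$
For $\beta<1/2$ there are three other regimes.

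- If $m$ is of order $m_n^*$, the rate $\psi_n$ is kept, but the exact constant is strictly larger than $C_0'$.
- If $1\ll m\ll m_n^*$, the minimax expected error is equivalent to $2^{\beta-1}L\big(\log m/(2\mu_0nm)\big)^{\beta/2}$.
- If $m$ is fixed, the rate is $n^{-\beta/2}$, and the exact constant of the expected error is a maximal transport cost between Brownian bridges.

Section 2 contains the estimators and the statements, and Section 3 the proofs. Two deterministic lemmas are in the Appendix.

## 2 The main results and the estimators

Put $\pi_j=\int_{I_j}\mu$. On $I_j$ we use the coordinate $V_j(x)=\pi_j^{-1}\int_{(j-1)/m}^x\mu\in[0,1]$. If $X_{(i)}$ is the $k$-th smallest design point of $I_j$, we replace it by the observable point
$$t_i=V_j^{-1}\big(k/(N_j+1)\big),$$
and we call $\delta_i=X_{(i)}-t_i$ its displacement. All our estimators are set to $0$ outside the event
$$A_n=\Big\{\max_j|N_j/(n\pi_j)-1|\le(\log n)^{-1/4}\Big\}.$$

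Two lengths compete, Korostelev's bandwidth $h$ and the size $\tau$ of the largest displacement:
$$h=\Big(\frac{(\beta+1)\sigma^2\log n}{2\beta^2L^2n}\Big)^{\frac1{2\beta+1}},\qquad\tau=\Big(\frac{\log(2m)}{2nm}\Big)^{1/2},\qquad s=h+\tau.$$
Note that $C_0'\psi_n=Lh^\beta\mu_0^{-\beta/(2\beta+1)}$. Suppose that $\tau/s\to q\in[0,1]$, which is always true along a subsequence, and set
$$r_n=Ls^\beta,\qquad\gamma=(1-2\beta)_+,\qquad c_\beta=\frac{16\beta^2}{(\beta+1)(2\beta+1)},\qquad\kappa=c_\beta(1-q)^{2\beta+1}.$$
The definitions give
$$\log(1/s)\asymp\log n,\qquad\frac{8\sigma^2\log(1/s)}{nL^2s^{2\beta+1}}\to\kappa. \tag{4}$$
They also show that $q=0$ exactly when $\beta\ge1/2$ or $m/m_n^*\to\infty$. If $q>0$ then $m=O(m_n^*)$. If $0<q<1$ then $m\asymp m_n^*$, so that $m=s^{-\gamma+o(1)}$.

For $d\in\mathbb R$ and $v\ge0$, let $\omega(d,v)$ be the unique $\rho\ge|d|^\beta$ such that
$$\int_{\mathbb R}\big(\rho-|u|^\beta-|u-d|^\beta\big)_+^2\,du=v. \tag{5}$$
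The exact constant will be
$$C(q)=\frac12\max_{0\le y\le1}\omega\left(\frac{2qy}{\sqrt{\mu_0}},\ \frac{\kappa(1-\gamma y^2)}{\mu_0}\right). \tag{6}$$
By Lemma 3, $C(0)=\mu_0^{-\beta/(2\beta+1)}$ and $C(1)=2^{\beta-1}\mu_0^{-\beta/2}$.

We now define the first estimator. Let $1/\eta$ be a positive integer and $\mathcal Y=\eta\mathbb Z\cap[-1,1]$. For a given point $x$, put
$$a(y)=\frac{qy}{\sqrt{\mu(x)}},\qquad\nu(y)=\Big(\frac{\kappa(1-\gamma y^2)+\eta}{\mu(x)}\Big)^{1/2}.$$
With $y,y'\in\mathcal Y$ we associate $v=\frac14(\nu(y)+\nu(y'))^2$ and the kernel
$$K(u)=\Big(\omega\big(a(y)-a(y'),v\big)-|u-a(y)|^\beta-|u-a(y')|^\beta\Big)_+,$$
which satisfies $\int K^2=v$. All these kernels vanish outside an interval $[-D_0,D_0]$ that does not depend on $x$ or $\eta$. Let
$$T(y,y')=\frac{\sum_iK\big(\frac{x-t_i}s\big)Y_{[i]}}{\sum_iK\big(\frac{x-t_i}s\big)},\qquad e(y,y')=\frac{\int K(u)|u-a(y)|^\beta du+\frac12\sqrt v\,\nu(y)}{\int K}.$$
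At the points $x$ of the grid $\eta s\mathbb Z$ that lie in $[D_0s,1-D_0s]$, which we call interior, we set
$$\theta_{n,\eta}(x)=\max_{y\in\mathcal Y}\min_{y'\in\mathcal Y}\big\{T(y,y')+r_ne(y,y')\big\}-r_nC(q). \tag{7}$$
At the other grid points of $[0,1]$, $\theta_{n,\eta}(x)$ is the mean of the $Y_{[i]}$ with $|t_i-x|\le\eta s$. Off the grid it takes the value at the nearest grid point.

**Theorem 1.** *Under the assumptions of Section 1, suppose that $\tau/s\to q$, and that $q=0$ or $m\to\infty$. Then, for every loss $w$,*
$$\lim_{n\to\infty}\mathcal R_n(w,Ls^\beta)=w(C(q)).$$
*If $\eta_n\to0$ slowly enough, $\theta_{n,\eta_n}$ attains this limit for all losses.*

The remaining case is that of a fixed $m$ and $\beta<1/2$. Let $B_1,\dots,B_m$ be independent standard Brownian bridges, and define a random element of $C[0,1]$ by
$$Z(x)=\frac{\sqrt{\pi_j}\,B_j(V_j(x))}{\mu(x)},\qquad x\in I_j.$$
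Let $\mathcal G$ be the set of functions $G:C[0,1]\to[0,\infty)$ such that, for all $z,z'$,
$$|G(z)-G(z')|\le\|z-z'\|_\infty^\beta\le G(z)+G(z'). \tag{8}$$
For $G\in\mathcal G$ put $G_x(a)=\inf_z\{G(z)+|a-z(x)|^\beta\}$. Let $\widehat Y(t)$ be the mean of the $Y_{[i]}$ with $|t_i-t|\le h$, and let $\bar r_n=Ln^{-\beta/2}$. The second estimator is
$$\theta_n^G(x)=\frac12\sup_t\Big\{\widehat Y(t)-\bar r_nG_x\big(\sqrt n(x-t)\big)\Big\}+\frac12\inf_t\Big\{\widehat Y(t)+\bar r_nG_x\big(\sqrt n(x-t)\big)\Big\}, \tag{9}$$
where $t\in[0,1]$ and $|t-x|\le\log n/\sqrt n$.

**Theorem 2.** *Under the assumptions of Section 1, let $0<\beta<1/2$ and let $m$ be fixed. Then, for every loss $w$,*
$$\lim_{n\to\infty}\mathcal R_n(w,Ln^{-\beta/2})=\mathcal V(w):=\inf_{G\in\mathcal G}\mathbb E\,w(G(Z)).$$

**Corollary 1.** *Under the assumptions of Section 1, relation (2) holds with the observations (3) for every loss if and only if $\beta\ge1/2$ or $m/m_n^*\to\infty$. Otherwise $\limsup_n\mathcal R_n(w,\psi_n)>C_0'$ for $w(u)=u$.*

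**Corollary 2.** *Assume the setting of Theorem 2.*

*(i) For every $a>0$,*
$$\lim_{n\to\infty}\inf_\theta\sup_{f}\mathbb P_f\Big(\|\theta-f\|_\infty>2^{\beta-1}L(a/\sqrt n)^\beta\Big)=\mathbb P(\|Z\|_\infty>a).$$
*For $m=1$ and $\mu\equiv1$, this is Kolmogorov's series $2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2a^2}$.*

*(ii) For $w(u)=u$,*
$$\mathcal V(w)=\tfrac12\sup\mathbb E\|Z-Z'\|_\infty^\beta,$$
*where the supremum is over all couplings of two copies of $Z$. This number lies between $2^{\beta-1}\mathbb E\|Z\|_\infty^\beta$ and $2^{\beta-1}(\mathbb E\|Z\|_\infty)^\beta$.*

Each theorem splits into an upper and a lower bound. For Theorem 1, write $\Delta=\|\theta_{n,\eta}-f\|_\infty/r_n$. We find $\varepsilon(\eta)$, tending to $0$ with $\eta$, such that for all $k\ge0$
$$\lim_{n\to\infty}\sup_f\mathbb E_f\big[(1+\Delta)^kI_{\{\Delta>C(q)+\varepsilon(\eta)\}}\big]=0. \tag{10}$$
We also prove
$$\liminf_{n\to\infty}\mathcal R_n(w,r_n)\ge w(C(q)). \tag{11}$$
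A diagonal choice of $\eta_n$ then gives Theorem 1. Theorem 2 follows from
$$\limsup_{n\to\infty}\sup_f\mathbb E_f\,w\big(\|\theta_n^G-f\|_\infty/\bar r_n\big)\le\mathbb E\,w(G(Z)),\qquad G\in\mathcal G, \tag{12}$$
$$\liminf_{n\to\infty}\mathcal R_n(w,\bar r_n)\ge\mathcal V(w). \tag{13}$$

**Remarks:**

(i) Bertin's estimator uses the design points but needs only $\mu_0$, whereas ours use $\mu$. Some such knowledge is necessary: for $m=1$ the law of (3) depends only on $f\circ F^{-1}$. The lower bounds hold a fortiori when $\mu$ is unknown.

(ii) The ranks are essential. If only the cell of each $X_i$ is known, a bump of height of order $m^{-\beta}$ can be translated inside a cell, in the coordinate $V_j$, without changing the law of the data. The rate $\psi_n$ then requires $m\gtrsim1/h$, which is polynomially larger than $m_n^*$.

(iii) Formula (6) has a simple reading. About $m^{1-y^2}$ cells have a displacement equal to $y$ times the largest one. The largest noise found in these cells is smaller than the overall maximum by the factor $\sqrt{1-\gamma y^2}$. A similar two-level competition appears in the generalized random energy model of Derrida (1985).

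(iv) Combining estimators tuned to pairs of classes, as in (7), is an idea from the estimation of linear functionals over unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2020). Functions satisfying (8) occur in the construction of injective hulls by Isbell (1964).

(v) We do not treat $\beta>1$, or adaptation to $\beta$ and $L$.

## 3 Proofs

The letters $c$ and $D$ denote positive constants that may change from line to line. They depend neither on $n$ nor on $f$. We set $t_0=0$, $t_{n+1}=1$ and $\delta_0=\delta_{n+1}=0$.

### 3.1 Proof of inequality (10)

The following lemma, proved in Subsection 3.5, contains what we need about the design.

**Lemma 1.** *For $n$ large, the following hold. In (ii) and (iii) we condition on the counts $N_j$, and the bounds are uniform over counts in $A_n$.*

*(i) $\mathbb P(A_n^c)\le\exp(-c(\log n)^{3/2})$.*

*(ii) Every interval $J\subset[0,1]$ contains $(1+o(1))n\int_J\mu+O(1)$ of the points $t_i$.*

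*(iii) $\mathbb P(\max_i|\delta_i|>t\tau)\le De^{-ct^2}$ for $t>0$. If $m\to\infty$, then for fixed $y>0$ and uniformly in $j$,*
$$\mathbb P\Big(\max_{t_i\in I_j}\sqrt{\mu(t_i)}\,|\delta_i|\ge y\tau\Big)\le m^{-y^2+o(1)}.$$

*(iv) For every fixed $D$, $\max\{|\delta_i-\delta_{i'}|:|t_i-t_{i'}|\le Ds\}=o_P(s)$.*

By (i), the event $A_n^c$ contributes nothing to (10), so we work on $A_n$. Fix $\eta$. The kernels $K$ form a compact family of continuous functions, and $\int K$ is bounded away from $0$. Hence, by (ii), for $g$ equal to $K$, $K^2$ or $K(u)|u-a(y)|^\beta$,
$$\frac1{ns}\sum_ig\Big(\frac{x-t_i}s\Big)=\mu(x)\int g+o(1), \tag{14}$$
uniformly in $y$, $y'$ and the interior point $x$.

*The bias.* We attach a value $y_0=y_0(x)\in\mathcal Y$ to each interior point. If $q=0$, we take $y_0=0$. If $q>0$, we take the $t_i$ nearest to $x$ and round $\sqrt{\mu(t_i)}\,\delta_i/\tau$ towards zero in $\mathcal Y$.

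When $q=0$, Lemma 1(iii) gives $\max_i|\delta_i|=o_P(s)$. When $q>0$, it shows that all the numbers being rounded lie in $[-1-\eta,1+\eta]$ with probability tending to $1$. We combine this with (iv). With probability tending to $1$,
$$|\delta_i/s-a(y_0)|\le D\eta\quad\text{whenever $x$ is interior and }|t_i-x|\le D_0s,$$
where $D$ does not depend on $\eta$. With $u_i=(x-t_i)/s$ we have $X_{(i)}-x=s(\delta_i/s-u_i)$. Therefore
$$|f(X_{(i)})-f(x)|\le r_n\big(|u_i-a(y_0)|^\beta+(D\eta)^\beta\big). \tag{15}$$

*The stochastic term.* The noise in $T(y,y')$ equals $\varsigma\,\zeta(x,y,y')$. Here $\zeta$ is standard normal given the design, and by (14)
$$\varsigma^2=(1+o(1))\frac{\sigma^2v}{ns\mu(x)(\int K)^2}.$$
Let $\gamma'=\gamma$ if $q<1$ and $\gamma'=0$ if $q=1$, so that $\kappa\gamma'=\kappa\gamma$. We claim that, with probability tending to $1$,
$$\zeta(x,y_0,y')^2\le2\big(1-\gamma'y_0^2+\eta/3\big)\log(1/s)\quad\text{for all interior $x$ and all }y'. \tag{16}$$
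Indeed, $\mathbb P(y_0(x)=y)\le s^{\gamma'y^2+o(1)}$. This is trivial for $q\in\{0,1\}$. For $0<q<1$ it follows from Lemma 1(iii) and $m=s^{-\gamma+o(1)}$. So each triple $(x,y,y')$ with $y_0(x)=y$ violates (16) with probability at most $s^{1+\eta/3+o(1)}$. There are $O(1/s)$ triples, which proves the claim.

Since $\kappa\le8/3$, (4) and (16) imply, for $n$ large,
$$|\varsigma\,\zeta(x,y_0,y')|\le r_n\frac{\sqrt v\,\nu(y_0)}{2\int K}.$$
Together with (14) and (15), this gives, for $\varepsilon_1=(D\eta)^\beta+\eta$,
$$|T(y_0,y')-f(x)|\le r_n\big(e(y_0,y')+\varepsilon_1\big)\quad\text{for all }y'\in\mathcal Y. \tag{17}$$

*The max–min step.* Multiply the definition of $K$ by $K$ and integrate. As $\int K^2=v$, we get
$$e(y,y')+e(y',y)=\omega\big(a(y)-a(y'),v\big).$$
Let $\bar y=(|y|+|y'|)/2$. Then $|a(y)-a(y')|\le2q\bar y/\sqrt{\mu_0}$. Since $\nu$ is even and concave, $v\le\nu(\bar y)^2\le(\kappa(1-\gamma\bar y^2)+\eta)/\mu_0$. By Lemma 3(ii),
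$$e(y,y')+e(y',y)\le2C(q)+\varepsilon_2,\qquad\varepsilon_2=\omega(0,\eta/\mu_0). \tag{18}$$
Taking $y=y_0$ in (7) and using (17), we obtain
$$\theta_{n,\eta}(x)\ge f(x)-r_n(C(q)+\varepsilon_1).$$
Taking $y'=y_0$ and using the symmetry of $T$, (17) and (18), we obtain
$$\theta_{n,\eta}(x)\le f(x)+r_n(C(q)+\varepsilon_1+\varepsilon_2).$$

*The other points.* There are $O(1)$ grid points that are not interior. At these points the bias is at most $r_n(\eta+o_P(1))^\beta$, by Lemma 1(iv) with $i'\in\{0,n+1\}$. The noise has standard deviation $O(r_n/\sqrt{\log n})$, by (4). Leaving the grid adds at most $r_n\eta^\beta$. Thus, with $\varepsilon(\eta)=\varepsilon_1+\varepsilon_2+3\eta^\beta$, the probability that $\Delta>C(q)+\varepsilon(\eta)$ tends to $0$ uniformly in $f$.

Finally, on $A_n$ we always have
$$\Delta\le D\Big(1+(\max_i|\delta_i|/s)^\beta+\max|\zeta|/\sqrt{\log n}\Big),$$
where the last maximum is over $O(1/s)$ standard normal variables, including those of the boundary points. All moments of the right-hand side are bounded. The Cauchy–Schwarz inequality gives (10). ∎

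### 3.2 Proof of inequality (11)

For $q=0$, inequality (11) follows from (2), because the observations (3) are functions of the full sample. We therefore assume that $q>0$ and $m\to\infty$. Then $\beta<1/2$ and $ms\le n^{-c}$.

#### 3.2.1 Preliminaries

Both lower bounds use priors of the following kind. Each cell carries finitely many windows, possibly none. In the coordinate $V_j$ they have the form $[S_k,S_k+\ell_k]$, with fixed lengths $\ell_k$. The $S_k$ are independent and uniform on intervals chosen so that the windows are always disjoint, ordered and inside the cell. Outside the windows $f$ vanishes. In window $k$ it equals $g_k(V_j-S_k)$, where the shapes $g_k$ take finitely many values and are independent of each other and of the $S_k$.

We reveal to the statistician, in addition to (3):

- the numbers $n_0,n_1,\dots$ of design points in the successive gaps that the windows leave in each cell;
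- the relative positions $V_j(X_{(i)})-S_k$ of the design points lying in the windows.

Denote all this information by $\mathcal O$.

**Lemma 2.** *Given $\mathcal O$, the cells are independent, and in each cell the positions $(S_k)$ are independent of the shapes. On the support of the prior, the positions have a density proportional to $\prod_k\Delta_k^{n_k}$, where the $\Delta_k$ are the lengths of the gaps. The shapes have the same posterior as in a regression with the revealed relative positions as fixed design.*

The proof is in Subsection 3.5. We now specify the prior. Fix $y\in(0,1)$ and $\varepsilon\in(0,1)$. A small $\eta>0$ will be chosen later. Put
$$d=\frac{2qy}{\sqrt{\mu_0}},\qquad v=\frac{\kappa(1-\gamma y^2)}{\mu_0},\qquad\rho=\omega(d,v).$$
Let $p_+(u)=\rho/2-|u+d/2|^\beta$ and $p_-(u)=-\rho/2+|u-d/2|^\beta$, and define
$$H^+=\max\{p_+,\min(p_-,0)\},\qquad H^-=\min\{p_-,\max(p_+,0)\}.$$
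Both functions belong to $\Sigma(\beta,1)$ and have compact support. They coincide where $p_+\le p_-$, and they equal $p_+$ and $p_-$ elsewhere. Hence
$$H^+(-d/2)\ge\rho/2,\qquad H^-(d/2)\le-\rho/2,\qquad\int(H^+-H^-)^2=v. \tag{19}$$

We use the cells contained in a fixed interval on which $\mu\le(1+\eta)\mu_0$. Their number is at least $c_\eta m$, with $c_\eta>0$. Each of them carries one window $[S,S+\eta]$, with $S$ uniform on $[\frac12,\frac12+\eta]$. Let $\bar s=ms$, $M=\lfloor\eta/(\bar s\log n)\rfloor-1$ and $c_i=i\bar s\log n$. In such a cell we set
$$f=(1-\varepsilon)\,r_n\sum_{i=1}^MH^{\chi_i}\Big(\frac{V_j-S-c_i}{\bar s}\Big),$$
where the $\chi_i$ are independent symmetric signs. We refer to the $M$ terms as sites.

Since $V_j'=(1+o(1))m$, each site belongs to $\Sigma(\beta,L)$ for $n$ large. The sites have height $O(r_n)$, and their supports are at distance at least $cs\log n$ from each other. By Lemma 4, $f\in\Sigma_Q(\beta,L)$ for $n$ large.

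#### 3.2.2 Proof of the inequality

We condition on counts in $A_n$, which makes the cells independent. In a cell with a window, let
$$\widehat S=\frac{(1-\eta)n_0}{n_0+n_1},\qquad b_i^2=\frac{(1-\varepsilon)^2r_n^2}{\sigma^2}\sum_{X_k\in I_j}(H^+-H^-)^2\Big(\frac{V_j(X_k)-S-c_i}{\bar s}\Big).$$
With $\bar N=n\mu_0/m$, call the cell *regular* if
$$\Big|\widehat S-\frac{1+\eta}2\Big|\le\frac\eta4,\qquad\Big|\frac{2n_k}{\bar N}-1\Big|\le6\eta\quad(k=0,1),\qquad\max_i\frac{b_i^2}8\le(1-\varepsilon)(1-\gamma y^2)\log(1/s).$$

The first condition has probability tending to $1/2$, because $\widehat S-S\to0$ in probability. The second has probability tending to $1$. If $q=1$, then $v=0$ and all the $b_i$ vanish. If $q<1$, then by (19) and (4) the mean of $b_i^2/8$ is at most
$$(1-\varepsilon)^2(1+\eta+o(1))(1-\gamma y^2)\log(1/s).$$
Each site contains polynomially many design points on average. So, for $\eta<\varepsilon/2$, Bernstein's inequality gives the third condition with probability tending to $1$. A cell is therefore regular with probability at least $1/4$.

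*The position of the window.* By Lemma 2, the posterior density of $S$ is proportional to $S^{n_0}(1-\eta-S)^{n_1}$ on $[\frac12,\frac12+\eta]$. In a regular cell its mode is $\widehat S$, and the second derivative of its logarithm is $-(4+O(\eta))\bar N$ on the whole interval. Consider
$$J_\pm=\widehat S\pm\bar sd/2+[-\eta\bar s,\eta\bar s].$$
These intervals lie in the support for $n$ large, and each has posterior probability at least
$$c\eta\,\bar s\sqrt{\bar N}\exp\big(-(2+D\eta)\bar N\bar s^2(d/2+\eta)^2\big).$$
Now $\bar N\bar s^2=(1+o(1))\mu_0\log m/(2q^2)$. Thus, for $n$ large and some $D_1$ independent of $\eta$,
$$\mathbb P(S\in J_\pm\mid\mathcal O)\ge m^{-y^2-D_1\eta}. \tag{20}$$

*The signs.* The sites have disjoint supports, so the $\chi_i$ are independent given $\mathcal O$. Call a site *ambiguous* if the log-likelihood ratio of its two signs lies in $[-1,1]$. Both signs then have posterior probability at least $1/4$.

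Given the design, $S$ and the signs, these log-likelihood ratios are independent with laws $\mathcal N(\pm b_i^2/2,b_i^2)$. Hence site $i$ is ambiguous with probability at least $ce^{-b_i^2/8}/(1+b_i)$.

Call a cell *useful* if it is regular and has an ambiguous site. If $q=1$, every regular cell is useful. If $q<1$, then $m=s^{-\gamma+o(1)}$ and $M=s^{-(1-\gamma)+o(1)}$, so the expected number of useful cells is at least
$$\frac{c_\eta m}8\min\Big\{1,\ Ms^{(1-\varepsilon)(1-\gamma y^2)+o(1)}\Big\}\ge\min\Big\{\frac{c_\eta m}8,\ m^{y^2}s^{-\varepsilon(1-\gamma)+o(1)}\Big\}.$$
Choose $\eta$ so small that $y^2+2D_1\eta<1$ and $2D_1\eta\gamma<\varepsilon(1-\gamma)$. In both cases the expected number then exceeds $2m^{y^2+2D_1\eta}$ for $n$ large. By independence, there are at least $m^{y^2+2D_1\eta}$ useful cells with probability tending to $1$.

*Conclusion.* Let $\theta$ be any estimator, and put $C'=(1-\varepsilon)(\rho/2-\eta^\beta)$. In a useful cell, take the first ambiguous site $i$ and the point $x^*$ with $V_j(x^*)=\widehat S+c_i$. This point is a function of $\mathcal O$. By (19):

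- if $S\in J_+$ and $\chi_i=+$, then $f(x^*)\ge r_nC'$;
- if $S\in J_-$ and $\chi_i=-$, then $f(x^*)\le-r_nC'$.

Whatever the value of $\theta(x^*)$, one of these two events forces $|\theta(x^*)-f(x^*)|\ge r_nC'$. By (20) and Lemma 2, each has posterior probability at least $\frac14m^{-y^2-D_1\eta}$. The cells are independent given $\mathcal O$. Hence, with probability tending to $1$,
$$\mathbb P\big(\|\theta-f\|_\infty<r_nC'\mid\mathcal O\big)\le\exp\big(-m^{D_1\eta}/4\big)\to0.$$
So $\liminf_n\mathcal R_n(w,r_n)\ge w(C'_+)$. Let $\eta\to0$, then $\varepsilon\to0$, and take the supremum over $y$. By the continuity of $\omega$ and $w$, this gives (11). ∎

### 3.3 Proof of inequality (12)

Let $\Gamma$ be the increasing polygonal bijection of $[0,1]$ through the points $(t_i,X_{(i)})$ and $(j/m,j/m)$, and put $Z_n(t)=\sqrt n(\Gamma(t)-t)$. Given the counts, the cells contain independent samples that are uniform in the coordinates $V_j$. The uniform quantile process converges weakly to a Brownian bridge (Shorack and Wellner, 1986), and each $V_j^{-1}$ is continuously differentiable. Hence $Z_n\to Z$ in law in $C[0,1]$.

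Let $\varpi_n$ be the modulus of continuity of $Z_n$ at the scale $2\log n/\sqrt n$. By tightness $\varpi_n\to0$ in probability. Moreover $\varpi_n\le2\|Z_n\|_\infty$, and on $A_n$ this norm has Gaussian tails by Lemma 1(iii).

On $A_n$, the function $\widehat Y$ is made of $O(n)$ means, each of at least $cnh$ responses. Since $\beta<1/2$, we have $\sqrt nh\to0$ and $\psi_n=o(\bar r_n)$. Therefore
$$\|\widehat Y-f\circ\Gamma\|_\infty\le\bar r_n(\varpi_n^\beta+\epsilon_n), \tag{21}$$
where $\epsilon_n$ does not depend on $f$ and tends to $0$ in every $L^k$.

From (8) and the definition of $G_x$,
$$G_x(a)+G_x(a')\ge|a-a'|^\beta,\qquad G_x(a)\le G(Z_n)+|a-Z_n(x)|^\beta. \tag{22}$$
Suppose that $\|Z_n\|_\infty\le\log n$. For a given $x$, the point $t^*=\Gamma^{-1}(x)$ is admissible in (9), and $a^*=\sqrt n(x-t^*)$ equals $Z_n(t^*)$. For any admissible $t$, with $a=\sqrt n(x-t)$, we have
$$\sqrt n(\Gamma(t)-x)=a^*-a+Z_n(t)-Z_n(t^*).$$
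By (22), it follows that
$$|f(\Gamma(t))-f(x)|\le\bar r_n\big(G_x(a)+G_x(a^*)+\varpi_n^\beta\big).$$
With (21), this bounds the supremum in (9) from above and the infimum from below. Taking $t=t^*$ gives the opposite bounds. Both quantities are thus within $\bar r_n(G_x(a^*)+2\varpi_n^\beta+\epsilon_n)$ of $f(x)$. The second part of (22) now yields
$$\|\theta_n^G-f\|_\infty/\bar r_n\le G(Z_n)+3\varpi_n^\beta+\epsilon_n.$$

The right-hand side does not depend on $f$, converges in law to $G(Z)$, and has bounded moments on $A_n$. The event $A_n^c\cup\{\|Z_n\|_\infty>\log n\}$ has probability smaller than any power of $1/n$, while the moments of the normalized error grow at most polynomially. This proves (12). ∎

### 3.4 Proof of inequality (13)

Let $p\ge2$ be an integer. Choose points $x_1<\dots<x_p$ that are not endpoints of cells and that cut $[0,1]$ into intervals of length at most $2/p$. Let $b=n^{-1/4}$, and let the $S_k$ be independent and uniform on $[F(x_k),F(x_k)+1/\log n]$. Put
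$$f_S(x)=(1-1/p)\,L\sum_{k=1}^p\mu(x_k)^{-\beta}\big(b^\beta-|F(x)-S_k|^\beta\big)_+.$$
By the continuity of $\mu$ and Lemma 4, $f_S\in\Sigma_Q(\beta,L)$ for $n$ large. As $F$ is an affine function of $V_j$ on $I_j$, this prior is of the kind described in Subsection 3.2.1, with deterministic shapes.

By Lemma 2, given $\mathcal O$, the normalized gap lengths in each cell have the Dirichlet law with parameters $(n_0+1,n_1+1,\dots)$, conditioned on the support of the prior. Let $\widehat S$ be the mean of $S$ under the unconditioned Dirichlet laws, and put
$$z_k=\sqrt n\,(S_k-\widehat S_k)/\mu(x_k).$$
Given $S$, the gap counts are multinomial, so $\widehat S-S=O_P(n^{-1/2})$. The prior intervals have length $1/\log n$. Hence the conditioning event has Dirichlet probability tending to $1$ in probability. By the central limit theorem for Dirichlet vectors, the posterior law of $z$ converges weakly, in probability, to the law of $(Z(x_1),\dots,Z(x_p))$.

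Fix an estimator $\theta$, which we may take bounded by $Q$, and a value of $\mathcal O$. On the cube $|z|_\infty\le\log n$, regard $\mathcal L(z)=\|\theta-f_S\|_\infty/\bar r_n$ as a function of $z$. For two points of this cube, the corresponding positions satisfy $|S_k-S_k'|\le b$. The difference of two translated cusps is largest at their tips, so
$$\|f_S-f_{S'}\|_\infty=(1-1/p)\,\bar r_n\,|z-z'|_\infty^\beta.$$
By the triangle inequality,
$$|\mathcal L(z)-\mathcal L(z')|\le|z-z'|_\infty^\beta,\qquad\mathcal L(z)+\mathcal L(z')\ge(1-1/p)|z-z'|_\infty^\beta. \tag{23}$$
The formula $\inf_{|z'|_\infty\le\log n}\{\mathcal L(z')+|z-z'|_\infty^\beta\}$ extends $\mathcal L$ to $\mathbb R^p$ and preserves (23).

Let $\underline{\mathcal R}$ be the left-hand side of (13), which is finite by (12). For each $p$ we can choose a large $n$, a nearly minimax $\theta$ and a value of $\mathcal O$ with the following three properties:

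- the posterior risk is at most $\underline{\mathcal R}+1/p$;
- the cube has posterior probability at least $1-1/p$;
- the posterior law of $z$ is within Prokhorov distance $1/p$ of its limit.

This is possible because the Bayes risk does not exceed the maximal risk, and the last two properties hold with probability tending to $1$.

For $\phi\in C[0,1]$ put $G_p(\phi)=\mathcal L(\phi(x_1),\dots,\phi(x_p))$. Let $Z^{(p)}$ be the polygon through $(0,0)$, the points $(x_k,z_k)$ and $(1,0)$, with $z$ drawn from the chosen posterior. Then $Z^{(p)}\to Z$ in law as $p\to\infty$.

The $G_p$ are equicontinuous and $C[0,1]$ is separable. So, along a subsequence, they converge uniformly on compact sets, either to $+\infty$ or to a finite function $G$. In the second case $G\in\mathcal G$, by (23). Skorokhod's representation and Fatou's lemma give $\underline{\mathcal R}\ge\sup w$ in the first case, and $\underline{\mathcal R}\ge\mathbb E\,w(G(Z))$ in the second. Both bounds are at least $\mathcal V(w)$. ∎

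### 3.5 Proofs of the corollaries and lemmas

#### 3.5.1 Proof of Corollary 1

If $\beta\ge1/2$ or $m/m_n^*\to\infty$, then $q=0$ and $r_nC(0)\sim C_0'\psi_n$. Theorem 1 then gives (2).

Otherwise $\beta<1/2$, and there is a subsequence along which $\tau/s\to q>0$ and $m$ is constant or tends to infinity. Take $w(u)=u$. If $m$ is constant or $q=1$, then Theorem 2 with Corollary 2(ii), or Theorem 1, shows that $\mathcal R_n(w,\psi_n)\to\infty$ along this subsequence.

If $0<q<1$, then $C_0'\psi_n\sim\frac12r_n\,\omega(0,\kappa/\mu_0)$. So it is enough to prove that $2C(q)>\omega(0,\kappa/\mu_0)$. Since $1+2\beta<2$, for small $y>0$ we have
$$\kappa\gamma y^2/\mu_0<c\,\big(2qy/\sqrt{\mu_0}\big)^{1+2\beta},$$
where $c$ is the constant of Lemma 3(iii). That lemma and the strict monotonicity of $\omega$ in $v$ give the required inequality. ∎

#### 3.5.2 Proof of Corollary 2

(i) Put $r=2^{\beta-1}a^\beta$. Let $G\in\mathcal G$ and $E=\{G\le r\}$. By (8), $E$ has diameter at most $2a$, so $\frac12(E-E)$ lies in the centred ball of radius $a$.

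A centred Gaussian measure $P$ satisfies $P(\frac12E+\frac12E')\ge(P(E)P(E'))^{1/2}$ (Borell, 1974). With $E'=-E$ we obtain
$$\mathbb P(G(Z)>r)\ge\mathbb P(\|Z\|_\infty>a).$$
Equality holds for $G(z)=r+(\|z\|_\infty-a)_+^\beta$, which belongs to $\mathcal G$.

The distribution function of $\|Z\|_\infty$ is continuous (Tsirelson, 1975). It remains to apply Theorem 2 to continuous losses that approximate $I_{\{u>r\}}$ from above and from below.

(ii) Suppose that $G\not\equiv\infty$ satisfies the right inequality of (8). Then $\inf_{z'}\{G(z')+\|z-z'\|_\infty^\beta\}$ is an element of $\mathcal G$ that does not exceed $G$. So the left inequality of (8) can be dropped in the definition of $\mathcal V(w)$.

The cost $\|z-z'\|_\infty^\beta$ is continuous and bounded by $\|z\|_\infty^\beta+\|z'\|_\infty^\beta$, which is integrable. By Kantorovich duality (Villani, 2009, Theorem 5.10), the supremum over couplings equals the infimum of $\mathbb EG_1(Z)+\mathbb EG_2(Z)$ over integrable functions with $G_1(z)+G_2(z')\ge\|z-z'\|_\infty^\beta$. Taking $G=(G_1+G_2)/2$ gives the formula.

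The lower bound comes from the coupling $Z'=-Z$. For the upper bound, let $a=\mathbb E\|Z\|_\infty$ and
$$G(z)=2^{\beta-1}a^\beta\big(1-\beta+\beta\|z\|_\infty/a\big).$$
By concavity, $G(z)+G(z')\ge(\|z\|_\infty+\|z'\|_\infty)^\beta$. Moreover $\mathbb EG(Z)=2^{\beta-1}a^\beta$. ∎

#### 3.5.3 Proof of Lemma 1

Part (i) follows from Bernstein's inequality, since $n\pi_j\ge\mu_0\log^2n$.

For (ii), note that on $A_n$ the points $F(t_i)$ of a cell are equally spaced, with step $(1+o(1))/n$. The interval $J$ meets at most $m|J|+2$ cells, and $m=o(n)$.

For (iii), we use the inequality of Massart (1990). It states that the empirical distribution function of $N$ uniform variables deviates from the identity by more than $t$ with probability at most $2e^{-2Nt^2}$. Thus
$$\mathbb P\Big(\max_{t_i\in I_j}|V_j(X_{(i)})-V_j(t_i)|>t+1/N_j\Big)\le2e^{-2N_jt^2}.$$
We always have $V_j'\ge cm$, $N_j\ge cn/m$ and $1/N_j=o(m\tau)$. A union bound over the cells gives
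$$\mathbb P\big(\max_i|\delta_i|>t\tau\big)\le2m\,(2m)^{-ct^2}\qquad(t\ge1),$$
which implies the first claim. If $m\to\infty$, then on $I_j$ we have $V_j'=(1+o(1))m$ and $N_j=(1+o(1))n\mu(t_i)/m$. The second claim follows, because $2nm\tau^2=\log(2m)$.

For (iv), recall that $ns/\log n\to\infty$. By Bernstein's inequality and a union bound, all intervals $J$ of length $O(s)$ contain $n\int_J\mu+o_P(ns)$ design points, uniformly in $J$. By (ii), the same is true of the $t_i$. So, for $|t_i-t_{i'}|\le Ds$, both $F(X_{(i')})-F(X_{(i)})$ and $F(t_{i'})-F(t_i)$ equal $(i'-i)/n+o_P(s)$. We conclude by using $\max_i|\delta_i|=o_P(1)$, the uniform continuity of $\mu$, and $\mu\ge\mu_0$. ∎

#### 3.5.4 Proof of Lemma 2

The law of the counts $N_j$ does not depend on $f$, and given the counts the cells are independent. In one cell, the ordered values $V_j(X_{(i)})$ have a constant density on the simplex.

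Fix the numbers of points in the gaps and in the windows. Passing to relative positions in the windows is a translation, with Jacobian $1$. Integrating out the ordered positions in the gaps gives the factor $\prod_k\Delta_k^{n_k}/n_k!$.

The mean of each response is either $0$ or the value of a shape at a revealed relative position. Hence the likelihood of the responses does not involve the $S_k$. The joint density is therefore the product of a function of the positions and a function of the shapes, of the stated forms. ∎

## 4 Appendix

Write $\Phi(\rho,d)$ for the integral in (5). It vanishes for $\rho\le|d|^\beta$. Beyond this value it increases continuously and strictly to infinity. So $\omega$ is well defined, and it is strictly increasing in $v$.

**Lemma 3.** *(i) $\omega(d,0)=|d|^\beta$ and $\omega(0,v)=2(v/c_\beta)^{\beta/(2\beta+1)}$.*

*(ii) The function $\omega$ is even in $d$ and non-decreasing in $|d|$. It satisfies*
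$$|\omega(d,v)-\omega(d',v)|\le|d-d'|^\beta,\qquad\omega(d,v+v')\le\omega(d,v)+\omega(0,v').$$
*In particular, it is continuous.*

*(iii) There is $c>0$ such that, for every $v>0$ and all $d$ small enough, $\omega(d,v-c|d|^{1+2\beta})\ge\omega(0,v)$.*

*Proof.* Part (i) follows from $\Phi(\rho,0)=c_\beta(\rho/2)^{2+1/\beta}$.

For (ii), we have
$$\Phi(\rho,d)=2\iint_{A,B>0,\ A+B<\rho}\mathrm{Leb}\{u:|u|^\beta<A,\ |u-d|^\beta<B\}\,dA\,dB.$$
The integrand is the length of the intersection of two intervals centred at $0$ and $d$. It is therefore even in $d$ and non-increasing in $|d|$, which gives the first statement. The Hölder bound follows from $\Phi(\rho+|d-d'|^\beta,d')\ge\Phi(\rho,d)$.

Next let $\rho\ge|d|^\beta$ and $\varphi(u)=\rho-|u|^\beta-|u-d|^\beta$. Then $\varphi(u)\ge-2|u|^\beta$. Hence, for $t\ge0$,
$$(\varphi(u)+t)_+^2-\varphi(u)_+^2\ge(t-2|u|^\beta)_+^2.$$
Integrating gives $\Phi(\rho+t,d)\ge\Phi(\rho,d)+\Phi(t,0)$, which proves the last inequality of (ii).

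For (iii), let $\rho=\omega(0,v)$, $d>0$ and $\varphi_d(u)=\rho-2|u-d|^\beta$. By convexity, the function
$$\tfrac12(\varphi_0)_+^2+\tfrac12(\varphi_d)_+^2-\big(\tfrac12(\varphi_0+\varphi_d)\big)_+^2$$
is non-negative, and its integral is $v-\Phi(\rho,d)$. If $2d^\beta\le\rho$, it equals $(u^\beta-(d-u)^\beta)^2$ on $[0,d]$. So $\Phi(\rho,d)\le v-cd^{1+2\beta}$, with $c=\int_0^1(u^\beta-(1-u)^\beta)^2du$. ∎

The last lemma is the separation argument of Bertin (2004, Proposition 6).

**Lemma 4.** *Let $g_1,\dots,g_k\in\Sigma(\beta,L)$ be bounded by $H$. Suppose that they vanish outside intervals whose mutual distances are at least $(2H/L)^{1/\beta}$. Then $g=\sum_ig_i\in\Sigma(\beta,L)$.*

*Proof.* If $x$ and $x'$ lie in two different intervals, then $|g(x)-g(x')|\le2H\le L|x-x'|^\beta$. In all other cases, at most one $g_i$ contributes to the difference. ∎
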